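\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Rr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{The Cost of Rarity:\\ Counting High-Fidelity Solves in Rare Event Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many solves of a parametric equation are needed to estimate a rare event probability $p$ with relative error $\eps$ when certified reduced models are available. The solution depends analytically on $d\ge2$ parameters. The score may be nonsmooth and the limit state surface singular. The worst-case number of solves is of order
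\[
\log R+R^{s}\big(1+R^{-1}\log(1/\eps)\big)^{d-1},
\]
where $s$ bounds the dimension of the set on which the event concentrates. Here $R=\log(1/p)$ for thresholds approaching the largest score, and $R=\log(e+\log p/\log\eps)$ for Gaussian tails. In particular, rarer events can be cheaper. For $s=0$ and fixed accuracy, the two regimes cost $\log\log(1/p)$ and $\log\log\log(1/p)$ solves. The upper bound is attained by a simple enrichment rule, which can also be inserted in the cross-entropy method. The lower bound holds for all randomized algorithms, even those using adjoint solves and arbitrary matrix-vector products.
\end{abstract}

\noindent\textbf{Key words.} Rare event simulation, cross-entropy method, reduced basis, certified error bound, complexity.

\section{Introduction}

When a rare event is defined through a partial differential equation (PDE), estimating its probability consists mostly in solving that equation. Importance sampling (IS), tuned by the cross-entropy (CE) method \cite{Rub}, reduces the number of samples considerably. Each remaining sample still costs one high-fidelity solve.

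H\'eas \cite{Heas} asked whether approximate scores can lower this cost. His algorithm selects, at each CE stage, a member of a precomputed hierarchy of reduced basis (RB) models with the help of certified error bounds. Its analysis is asymptotic in the sample size, and its last stage evaluates the high-fidelity model on a whole sample. On-line enrichment of the basis is left open there.

We address the quantitative question behind that work: \emph{how many high-fidelity solves does a rare event require, and how does this number depend on its rarity?} Many methods combine surrogates with rare event simulation \cite{LLX,PKW,CQ,ARMS,ART,GK}, and several of them refine the surrogate on-line. As far as we know, none comes with a sharp bound on the number of solves in terms of rarity and accuracy. Optimal rates are known for Lipschitz scores and absolute error \cite{BCGM}.

We answer the question for analytic parameter dependence, with matching upper and lower bounds. The answer is
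\begin{equation}\label{eq:Lambda}
\Lambda_s(R,L)=\log R+R^s(1+L/R)^{d-1},\qquad L=\log(1/\eps).
\end{equation}
Here $d$ is the number of parameters and $\eps$ the relative error. The zero-variance IS density concentrates near a set of dimension at most $s$, and $R\ge1$ measures this concentration on a logarithmic scale. For $s<d-1$, the cost \emph{decreases} from order $L^{d-1}$ to order $L^s+\log L$ as $R$ grows from $1$ to $L$. No margin, transversality or nondegeneracy condition is imposed, and the algorithm knows neither $s$ nor $R$.

Section~\ref{sec:ingr} gathers the ingredients and Section~\ref{sec:soa} reviews existing methods. Section~\ref{sec:recipe} gives the enrichment rule. Section~\ref{sec:analysis} states and proves the two theorems, using lemmas established in the appendices.

\section{Rare Event Estimation with Reduced Models}\label{sec:ingr}

Let $X\subset\Rr^d$, $d\ge2$, be a compact box with nonempty interior, and let $\mu$ be a probability density on $X$. For a score $\phi:X\to\Rr$ and a threshold $\gamma$, set
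\[
A=\{x\in X:\phi(x)\ge\gamma\},\qquad p_A=\mu(A).
\]
An estimator $\hat p$ has \emph{relative error} $\eps$ if $\E(\hat p/p_A-1)^2\le\eps^2$. Throughout, $0<\eps\le1/100$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{First Ingredient: a Sampler}

A sampler asks for the score at random points, called queries, each of which may depend on the past. It has \emph{intensity} $M\ge e$ if the expected number of queries in every Borel set $B\subseteq X$ is at most $M\vol(B)$.

The CE method is such a sampler. It draws points from a proposal, refits the proposal to the points of highest score, and repeats until level $\gamma$ is reached. It then computes an IS estimate. Points outside $X$ have zero weight and are not evaluated. Suppose that the proposals are Gaussian with covariance eigenvalues at least $\lambda_0$, as in the experiments of \cite{Heas}, and that the expected total number of samples is $m$. Then one can take $M=e+m(2\pi\lambda_0)^{-d/2}$.

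A sampler whose accuracy is known in advance is \emph{inverse sampling} \cite{Hal}. Draw from $\mu$ until $k=\lceil\eps^{-2}\rceil+2$ points lie in $A$. If this takes $m$ draws, return $\hat p=(k-1)/(m-1)$. The negative binomial identities
\[
\E\frac{k-1}{m-1}=p_A,\qquad \E\frac{(k-1)(k-2)}{(m-1)(m-2)}=p_A^2
\]
show that $\hat p$ is unbiased and that $\E(\hat p/p_A-1)^2\le1/(k-2)\le\eps^2$. By Wald's identity, the expected number of queries in $B$ is $k\mu(B)/p_A$.

\subsection{Second Ingredient: Reduced Bases}

The score is $\phi(x)=h(x,u(x))$, where $h$ is known and the high-fidelity solution $u(x)$ lies in a Hilbert space $H$, possibly of infinite dimension. A \emph{solve} is an evaluation of $u$. From a space $V$ spanned by solutions already computed, the RB method produces an approximation $u_V(x)\in V$ and a reduced score $\phi_V(x)=h(x,u_V(x))$. For affinely parametrized equations, the on-line cost of the reduced system is independent of $\dim H$ \cite{QMN}.

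\subsection{Third Ingredient: Effective Error Bounds}

We use a computable bound $\alpha_V$ satisfying, for some constant $\kappa$,
\begin{equation}\label{eq:cert}
|\phi(x)-\phi_V(x)|\le\alpha_V(x)\le\kappa\,\dist(u(x),V).
\end{equation}
If $h$ is Lipschitz and the equation is linear, uniformly bounded and uniformly coercive, a multiple of the Galerkin residual norm has this property. Indeed, the residual norm is equivalent to the error, and C\'ea's lemma applies \cite{QMN}.

\section{State-of-the-Art Recipes}\label{sec:soa}

\subsection{Precomputed Surrogates}

The hybrid method of \cite{LLX} calls the high-fidelity model near the threshold. The method of \cite{PKW} initializes CE through a sequence of cheaper models, and that of \cite{Heas} selects among them by their error bounds. In these methods, a solve made during the simulation does not improve the surrogate.

\subsection{Adaptive Surrogates and Local Geometry}

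Chen and Quarteroni \cite{CQ} enrich a reduced basis at samples which the error bound cannot classify. The rule used below is a variant of their idea; our contribution is the count of its solves and the proof that this count is optimal. C\'erou, H\'eas and Rousset \cite{ARMS,ART} drive enrichment by an entropy criterion and prove consistency in an idealized setting.

For Gaussian tails with a smooth, nondegenerate, unique most likely point, local geometry yields asymptotic formulas \cite{Bre} and very efficient proposals \cite{WKT,LRSS}. These proposals still use one membership test per sample.

\section{Recipe for Enriching the Reduced Model}\label{sec:recipe}

\subsection{The Proposed Algorithm}

Fix $\eta\in(0,1)$, for instance $\eta=1/2$. All queries of the sampler are passed, in their natural order, to the following routine. The space $V$ is initially $\{0\}$ and is kept between calls.

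\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1.} Score evaluation at a query $x$.
\begin{enumerate}
\item Compute $\phi_V(x)$ and $\alpha_V(x)$.
\item If $\alpha_V(x)\le\eta\,|\phi_V(x)-\gamma|$, return $\tilde\phi=\phi_V(x)$.
\item Otherwise solve for $u(x)$, add it to $V$, and return $\tilde\phi=\phi(x)$.
\end{enumerate}
\end{minipage}}
\end{center}

In both branches $|\tilde\phi-\phi(x)|\le\eta|\tilde\phi-\gamma|$. Hence $\tilde\phi\ge\gamma$ if and only if $x\in A$. For given samples, the IS and inverse sampling estimates are therefore \emph{identical} to their high-fidelity counterparts. At an intermediate CE level $\gamma-y$, with $y>0$, we have
\[
\phi(x)\ge\gamma-(1-\eta)y\ \Longrightarrow\ \tilde\phi\ge\gamma-y\ \Longrightarrow\ \phi(x)\ge\gamma-(1+\eta)y .
\]
This plays the role of the relaxed sets of \cite{Heas}, with a slack that vanishes at the last stage.

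\subsection{Computational Saving}

Let $N$ be the total number of solves. It also bounds the dimension of every reduced model used. If step 3 is executed at $x$, then \eqref{eq:cert} gives
\begin{equation}\label{eq:trigger}
|\phi(x)-\gamma|<(1+1/\eta)\,\alpha_V(x)\le\kappa'\dist(u(x),V),\qquad\kappa'=\kappa(1+1/\eta).
\end{equation}
Thus a solve that adds little to $V$ can only occur where the score is close to $\gamma$. This is the only property of the algorithm needed to bound $N$.

\section{Complexity Analysis}\label{sec:analysis}

\subsection{Assumptions}

Recall that a set is \emph{semianalytic} if, near every point of the ambient space, it is a finite union of sets defined by finitely many analytic equations and inequalities.

\medskip\noindent\textbf{Assumption A.} The map $u$ extends holomorphically to a complex neighborhood of $X$. The score is Lipschitz, has a semianalytic graph, and is constant on no nonempty open subset of $X$.

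\medskip
Every semialgebraic function of finitely many analytic outputs has a semianalytic graph. This covers the largest concentration over a finite set of nodes, as in \cite{Heas}, and series or parallel systems of limit states.

\medskip\noindent\textbf{Assumption B.} The bounds \eqref{eq:cert} hold for all $x\in X$ and all spaces $V$ spanned by finitely many solutions.

\medskip\noindent\textbf{Assumption C.} Rarity arises in one of the following two ways. Each defines a \emph{dominating set} $\Sigma$ and a number $R\ge1$.
\begin{itemize}
\item[(I)] \emph{Extreme threshold.} The density $\mu$ is fixed and bounded above and below by positive constants. The threshold varies, with $0<p_A\le1/e$. We let $\Sigma$ be the set of maximizers of $\phi$, and
\[R=\log(1/p_A).\]
\item[(II)] \emph{Gaussian tail.} The threshold is fixed, $0\in X\setminus A$, and $\mu=Z^{-1}e^{-\beta|x|^2}$ on $X$, with $\beta$ sufficiently large. We let $I^\star=\min_A|x|^2$, we let $\Sigma$ be the set of minimizers, and
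\[R=\log\Big(e+\frac{\log(1/p_A)}{\log(1/\eps)}\Big).\]
We assume that some point of $\Sigma$ lies in the closure of $\{\phi>\gamma\}$.
\end{itemize}

In case II we have $\phi=\gamma$ on $\Sigma$, since otherwise a minimizer could be moved towards $0$ within $A$. In both cases $\Sigma$ is thus a semianalytic subset of a level set. We fix an integer $s$ with $\dim\Sigma\le s\le d-1$.

\subsection{Previous Results}

For Lipschitz scores under a margin condition, Bernard, Cohen, Guyader and Malrieu \cite{BCGM} enclose $p_A$ in an interval of length $O(N^{-1/(d-1)})$, and show that this rate is optimal. The exponent $d-1$ thus already appears in their work.

For analytic $u$, the Kolmogorov widths of $u(X)$ are $O(\exp(-cN^{1/d}))$, and greedy bases inherit this rate \cite{BCDDPW,DPW}. A uniform error that is a fixed power of $\eps p_A$ therefore costs
\begin{equation}\label{eq:offline}
O\big(\log^d(1/(\eps p_A))\big)
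\end{equation}
solves. Uniform approximation cannot do better in general; see Remark~\ref{rem:width}.

Superlinear convergence of subspace enrichment is known in eigenvalue optimization, under nondegeneracy conditions \cite{KMMM}. A doubly logarithmic average-case complexity is known for finding zeros of smooth functions from point evaluations \cite{NRW}.

\subsection{Our Result}

\begin{theorem}\label{thm:up}
Suppose that Assumptions A, B and C hold and that scores are evaluated by Algorithm 1. There is a constant $C$, independent of $\eps$, of the sampler, of $\gamma$ in case I and of $\beta$ in case II, such that:
\begin{itemize}
\item[(i)] every sampler of intensity $M$ satisfies $\E N\le C\log^{d-1}M$, and in case I also $\E N\le C\Lambda_s(R,\log M)$;
\item[(ii)] in both cases, inverse sampling is unbiased, has relative error $\eps$, and satisfies
\[\E N\le C\Lambda_s\big(R,\log(1/\eps)\big).\]
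\end{itemize}
\end{theorem}

For the converse we consider affinely parametrized linear systems $\mathcal A(x)u=f$. An \emph{operation} is either a solve with $\mathcal A(x)$ or its adjoint, for any $x\in X$ and any right-hand side, or a product of an affine term of $\mathcal A$, or of its adjoint, with any vector. Everything else is free, and arithmetic is exact. Algorithm 1 uses a bounded number of operations per solve, including those that build the reduced model.

\begin{theorem}\label{thm:low}
For every $d\ge2$ there are $c,C,p_0>0$ with the following property. Choose case I or II, $0\le s\le d-1$, $0<p\le p_0$ and $\eps\le1/100$, and compute $R$ with $p$ in place of $p_A$. There is a family of uniformly coercive affine problems, with common $X$, $h$, $f$, $\mu$ and $\gamma$, such that:
\begin{itemize}
\item[(i)] every member satisfies Assumptions A, B and C with $\dim\Sigma\le s$ and $p^C\le p_A\le p^c$, and Theorem~\ref{thm:up} holds for it with $\eta=1/2$ and constant $C$;
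\item[(ii)] every randomized algorithm that has relative error $\eps$ on the whole family needs, on some member, an expected number of operations at least
\[c\,\Lambda_s\big(R,\log(1/\eps)\big).\]
\end{itemize}
\end{theorem}

The order \eqref{eq:Lambda} is thus optimal in the minimax sense, jointly in rarity and accuracy. Some of its values are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & Extreme threshold & Gaussian tail\\\hline
$s=0$, fixed $\eps$ & $\log\log(1/p_A)$ & $\log\log\log(1/p_A)$\\
$s\ge1$, fixed $\eps$ & $\log^s(1/p_A)$ & $(\log\log(1/p_A))^s$\\
$s=0$, $\eps=p_A$ & $\log\log(1/p_A)$ & $\log^{d-1}(1/p_A)$
\end{tabular}
\end{center}

Theorem~\ref{thm:up}(i) applies to an entire CE run, including its last stage. In case I with finitely many maximizers, if $m$ and $1/\lambda_0$ are at most polynomial in $1/p_A$, the run makes $O(\log\log(1/p_A))$ solves on average. This should be compared with $m$ solves for the standard method and with \eqref{eq:offline} for a uniformly accurate basis.

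\subsection{Proof of Theorem~\ref{thm:up}}

Define the \emph{deficit}, whose zero set is $\Sigma$, by
\[
D=\max\phi-\phi\quad\text{(case I)},\qquad D=(|x|^2-I^\star)_++(\gamma-\phi)_+\quad\text{(case II)}.
\]
The next lemma, proved in Appendix~\ref{app:structure}, provides coordinates adapted to the event. One of them is the score itself, and $d-1-s$ others vanish on $\Sigma$.

\begin{lemma}\label{lem:structure}
There is $K\ge1$, independent of $\gamma$ in case I and of $\beta$ in case II, which bounds $\|u\|$, $|\phi|$ and the Lipschitz constant of $\phi$, and for which the following hold.
\begin{itemize}
\item[(a)] $X$ is the union of at most $K$ pieces, on each of which
\[
u(x)=\sum_{j\le K}b_j(x)\,a_j\big(w(x),\phi(x)\big),\qquad |w_l(x)|\le KD(x)^{1/K}\quad(s<l<d).
\]
Here $b_j(x)\in\mathbb C$ and $w(x)\in\mathbb C^{d-1}$ are bounded by $K$. The $a_j$ take values in the complexification of $H$. They are holomorphic and bounded by $K$ on the polydisc of radius $1/K$ around each point $(w(x),\phi(x))$.
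\item[(b)] $\vol\{|\phi-y|\le t\}\le Kt^{1/K}$ for all $y\in\Rr$ and $t>0$.
\item[(c)] In case II, $I^\star\ge1/K$, and for $x\in X$ and $0<t\le1$,
\[
|x|^2\ge I^\star-K(\gamma-\phi(x))_+^{1/K},\qquad\vol\big(A\cap\{|x|^2\le I^\star+t\}\big)\ge t^K/K .
\]
\end{itemize}
\end{lemma}

In this subsection, constants depend only on $X$, $K$, $\kappa$, $\eta$ and, in case I, the bounds on $\mu$. Note that $\Lambda_s(R,L)$ changes by a bounded factor when $R\ge1$ changes by a bounded factor, or when $L$ is replaced by $C(L+R)$.

\subsubsection{A Count Valid for All Sequences of Queries}

We use the determinant argument of DeVore, Petrova and Wojtaszczyk \cite{DPW} in the following form.

\begin{lemma}\label{lem:det}
Let $v_1,\dots,v_{2n}\in H$ have norms at most $K$. Suppose that each is at distance at least $a$ from the span of its predecessors, and at most $b$ from a fixed space of dimension at most $n$. Then $a^2\le2Kb$.
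\end{lemma}

\begin{proof}
The product of the singular values of $(v_1,\dots,v_{2n})$ is at least $a^{2n}$, by Gram--Schmidt. The squares of the $n$ largest sum to at most $2nK^2$. Those of the $n$ smallest sum to at most $2nb^2$, by the Eckart--Young theorem. The arithmetic-geometric mean inequality gives $a^{2n}\le(2K^2)^{n/2}(2b^2)^{n/2}$.
\end{proof}

\begin{proposition}\label{prop:count}
Let $r>0$, $T\ge0$ and $R_r=\max(1,\log(1/r))$. For every sequence of queries, Algorithm 1 makes at most $C\Lambda_s(R_r,T)$ solves at points satisfying
\begin{equation}\label{eq:region}
D(x)\le r+|\phi(x)-\gamma|,\qquad|\phi(x)-\gamma|\ge e^{-T}.
\end{equation}
\end{proposition}

\begin{proof}
Call \emph{gain} of a solve at $x$ the value of $\dist(u(x),V)$ just before that solve. For $\lambda\in\{1,2,4,\dots\}$ put $\sigma=e^{-\lambda}$. Consider the group of solves that satisfy \eqref{eq:region} and have gain in $(\sigma^2,\sigma]$.

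By \eqref{eq:trigger}, its points satisfy $|\phi-\gamma|\le\kappa'\sigma$ and $D\le r+\kappa'\sigma$. Lemma~\ref{lem:structure}(a) gives
\[
|w_l|\le C\theta\quad(s<l<d),\qquad\theta=\exp(-\min(R_r,\lambda)/K),
\]
where for $r>1/e$ we simply use $|w|\le K$. On each piece, the values of $(w,\phi)$ on the group are therefore covered by $C$ polydiscs, centered at such values, with radii
\[
\frac1{2K}\big(\underbrace{1,\dots,1}_{s},\ \underbrace{\theta,\dots,\theta}_{d-1-s},\ \sigma\big).
\]
Expand each $a_j$ at each center. By Cauchy's estimates, the term of multi-index $\iota$ has norm at most $K2^{-|\iota|}\theta^{\iota_{s+1}+\dots+\iota_{d-1}}\sigma^{\iota_d}$ on the polydisc. Keep the terms with
\[
\iota_l<9\lambda\ \ (l\le s),\qquad\iota_l<6K\max(1,\lambda/R_r)\ \ (s<l<d),\qquad\iota_d<6 .
\]
The other terms sum to at most $C\sigma^6$. The real and imaginary parts of the retained coefficients span a space of dimension at most
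\[
n_\lambda=\big\lceil C\lambda^s(1+\lambda/R_r)^{d-1-s}\big\rceil,
\]
and all solutions of the group lie within $C\sigma^6$ of it.

Each solution of the group is at distance more than $\sigma^2$ from the span of the earlier ones. If the group had $2n_\lambda$ elements, Lemma~\ref{lem:det} would give $\sigma^4\le C\sigma^6$. This is impossible once $\lambda\ge\lambda_1$, for a fixed power of two $\lambda_1$.

The number of solves of gain larger than $e^{-\lambda_1}$ is bounded by a constant. To see this, repeat the argument with all radii equal to $1/(2K)$ and a fixed truncation degree, large enough that the error $b$ satisfies $2Kb<e^{-2\lambda_1}$.

Finally, a nonempty group has $e^{-T}\le\kappa'\sigma$, that is, $\lambda\le T+\log\kappa'$. The groups with $\lambda\le R_r$ contribute at most $C(\log R_r+R_r^s)$. For $\lambda>R_r$ we have $n_\lambda\le CR_r^s(\lambda/R_r)^{d-1}$. Since $d\ge2$, these terms form a geometric sum, bounded by $CR_r^s(1+T/R_r)^{d-1}$.
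\end{proof}

\subsubsection{First Statement: Arbitrary Samplers}

Let $T$ be the supremum of $\log_+(1/|\phi(x)-\gamma|)$ over all queries. Lemma~\ref{lem:structure}(b) gives $\Pp(T>y)\le KMe^{-y/K}$, so $\E T^{d-1}\le C\log^{d-1}M$. Proposition~\ref{prop:count} holds for every realization. Taking $r=\max(1,\max D)$ gives $\E N\le C\log^{d-1}M$.

In case I take instead $r=\max\phi-\gamma>0$. The first inequality of \eqref{eq:region} then holds on all of $X$. The set $A$ contains the points of $X$ within $r/K$ of a maximizer, so $p_A\ge cr^d$. Also $p_A\le Cr^{1/K}$ by (b). Thus $R_r$ and $R$ agree up to a bounded factor, and $\E N\le C\Lambda_s(R,\log M)$. \qed

\subsubsection{Second Statement: Prescribed Relative Error}

Unbiasedness and accuracy were checked in Section~\ref{sec:ingr}. In case I, inverse sampling has intensity $C\eps^{-2}/p_A$, whose logarithm is at most $C(L+R)$. The first statement applies.

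In case II we have $c\beta^{-d/2}\le Z\le C$. Lemma~\ref{lem:structure}(c), with $t=1/\beta$, yields
\begin{equation}\label{eq:laplace}
c\beta^{-K}e^{-\beta I^\star}\le Zp_A\le Ce^{-\beta I^\star},\qquad\log p_A=-\beta I^\star+O(\log\beta).
\end{equation}
Put $L'=\log(\beta/\eps)$. The expected number of queries per unit volume at $x$ is then at most
\[
\exp\big(C_1L'-\beta(|x|^2-I^\star)\big).
\]
Take $r=C_1L'/\beta$ and $T=K(C_1+1)L'$. On average, at most $\vol(X)$ queries have $|x|^2>I^\star+r$. On the set $\{|\phi-\gamma|<e^{-T}\}$, (c) gives $\beta(I^\star-|x|^2)\le K$. By (b), this set also receives at most $C$ queries on average. All other queries satisfy \eqref{eq:region}, so
\[
\E N\le C\Lambda_s(R_r,L').
\]
If $L\ge\log\beta$, then $L'\le2L$ and $R_r$ is of order $R$. If $L<\log\beta$, then $L'$, $R_r$ and $R$ are all of order $\log\beta$. In both cases $\E N\le C\Lambda_s(R,L)$. \qed

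\subsection{Proof of Theorem~\ref{thm:low}}

Here and in Appendices~\ref{app:search} and~\ref{app:wronski}, constants depend only on $d$.

\subsubsection{First Statement: a Class of Affine Problems}

Take $X=[-1,1]^{d-1}\times[-2d,2d]$. Write $x=(x',x_d)$ and $x'=(x^a,x^b)$, with $x^a\in\Rr^s$. Let $\rho=1/(20d)$, let $S_j$ be the coordinate shifts on $\ell^2(\mathbb N^{d-1})$, and let $e_0$ be the basis vector of index $0$. Set
\[
\mathcal T(x')=\prod_{j<d}(\mathrm{Id}-\rho x_jS_j),\qquad\Phi(x')=\mathcal T(x')^{-1}e_0=\big((\rho x')^\iota\big)_{\iota\in\mathbb N^{d-1}} .
\]
The unknown $u=(u_0,u_1,u_2)$ solves
\begin{equation}\label{eq:system}
\mathcal T(x')u_0=e_0,\qquad\mathcal T(x')^\top u_i-G_iu_0=0\quad(i=1,2).
\end{equation}
Only the operators $G_1,G_2$ are hidden from the algorithm. If $\|G_i\|\le\rho$, the system operator is within $1/2$ of the identity for all complex $x'$ with $|x_j|\le2$. The system is then uniformly coercive, and $u$ is holomorphic and uniformly bounded there. The outputs
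\[
\psi_i(x')=\langle e_0,u_i\rangle=\Phi(x')^\top G_i\Phi(x')
\]
have modulus and Lipschitz constant at most $2\|G_i\|$ on $[-1,1]^{d-1}$.

A \emph{probe} at a vector $v$ returns $G_iv$ and $G_i^\top v$ for $i=1,2$. Since \eqref{eq:system} is block triangular, two probes suffice to simulate any operation. It is therefore enough to bound the number of probes from below.

We shall use functions $F(x')$ that are signed sums of $\psi_1$, $\psi_2$ and known analytic functions, and of absolute values of such sums. The score is
\[
\phi=F(x')-|x_d|\quad\text{(case I, $\mu$ uniform)},\qquad\phi=F(x')+|x|^2-d^2\quad\text{(case II, $\gamma=0$)}.
\]
In all our examples $h$ is $C$-Lipschitz. Call the problem \emph{admissible} if $\|G_i\|\le\rho$, $|\max F|\le1$, and there is a point $\bar x^b$ such that
\begin{equation}\label{eq:growth}
\max F-F(x')\ge\tfrac12|x^b-\bar x^b|\quad\text{for all }x'.
\end{equation}

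Admissible problems satisfy Assumptions A and B. They also satisfy Lemma~\ref{lem:structure} with $K$ depending only on $d$, as we now check. In case II we have $I^\star=d^2-\max F$ and
\begin{equation}\label{eq:identity}
|x|^2-I^\star=\phi(x)+\max F-F(x').
\end{equation}
Hence $D\ge\max F-F$ in both cases. Since $u$ depends only on $x'$, (a) holds with a single piece and $w=(x^a,x^b-\bar x^b)$. Integrating first in $x_d$ gives (b). The first inequality of (c) follows from \eqref{eq:identity}. For the second, take $x'$ within $ct$ of a maximizer of $F$. The conditions $d^2-F(x')\le|x|^2\le I^\star+t$ then hold on an interval of values of $x_d$ of length at least $ct$. Increasing $|x_d|$ also shows that $\Sigma$ lies in the closure of $\{\phi>0\}$.

The constant in Theorem~\ref{thm:up} is thus uniform over admissible problems. We now construct two admissible families, and check the size of $p_A$ for each. In case II we always take $\beta=d^{-2}\log(1/p)$, so that $p^C\le p_A\le p^c$ by \eqref{eq:laplace}.

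\subsubsection{Second Statement: the Cost of Locating the Event}

The following lemma is proved in Appendix~\ref{app:search}.

\begin{lemma}\label{lem:search}
For every sufficiently small $\Delta>0$ there are a formula for $F$ and two laws $\Pp_0,\Pp_1$ for $(G_1,G_2)$ with the following properties. Under $\Pp_b$, with probability at least $0.98$, the problem is admissible and $\max F=-b\Delta$. For any algorithm making at most
\[
n=\big\lfloor c\big(\log\log(1/\Delta)+\log^s(1/\Delta)\big)\big\rfloor
\]
probes, the laws of its output under $\Pp_0$ and $\Pp_1$ are within $0.1$ in total variation.
\end{lemma}

The first family consists of the admissible problems with $\max F=-b\Delta$, $b\in\{0,1\}$. In case I take $\Delta=p$ and $\gamma=-\Delta-\Delta^{2d}$. Then
\[
c\Delta^d\le p_A\le C\Delta\quad(b=0),\qquad c\Delta^{2d^2}\le p_A\le C\Delta^{2d}\quad(b=1).
\]
In case II take $\Delta=\beta^{-1/2}$. Then $\log p_A=-\beta d^2-b\sqrt\beta+O(\log\beta)$. In both cases, for small $p$, an estimate of $p_A$ within $10\%$ determines $b$.

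Suppose that an algorithm has relative error $\eps\le1/100$ and makes at most $n/10$ probes on average, on every member. Stop it after $n$ probes. By Markov's inequality, it identifies $b$ with probability at least $0.98-0.1-0.01$ under each $\Pp_b$. This contradicts Lemma~\ref{lem:search}. Since $\log(1/\Delta)\ge cR$, we obtain the lower bound
\begin{equation}\label{eq:low1}
c(\log R+R^s).
\end{equation}

\subsubsection{Second Statement: the Cost of Measuring the Event}

We need an elementary inequality: for $0<\varrho\le1$, $k\ge1$ and real $z_j$,
\begin{equation}\label{eq:poly}
\int_{-\varrho}^{\varrho}\Big(\sum_{j<k}z_j(\rho t)^j\Big)^2dt\ge(c\varrho)^{2k}\sum_{j<k}z_j^2 .
\end{equation}
To prove it, rescale to $[-1,1]$ and expand in orthonormal Legendre polynomials, whose coefficient vectors have norm at most $C^k$. The inequality tensorizes, because Gram matrices on product boxes are Kronecker products.

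Let $c_0>0$ be a small constant, fixed below. If $c_0L<R$, then \eqref{eq:low1} already has the order of $\Lambda_s(R,L)$. Assume therefore that $c_0L\ge R$, and put
\[
k_a=\lfloor c_0L\rfloor,\quad k_b=\lfloor c_0L/R\rfloor,\quad q=k_a^sk_b^{d-1-s},\quad r=e^{-R},\quad\tau=\frac{\rho r}{10q}.
\]
Consider the $q$ multi-indices of degree less than $k_a$ in each variable of $x^a$, and less than $k_b$ in each variable of $x^b$. Let $G_1=\tau\Gamma$, where $\Gamma$ is a $q\times q$ matrix supported on these indices, and let $G_2=0$. Take
\[
F=\psi_1(x')-\|x^b\|_1,
\]
with $\gamma=-r=-p$ in case I.

The second family is defined by the Frobenius norm bound $\|\Gamma\|_{\mathrm F}\le10q$. Its members are admissible and have $|\psi_1|\le r/4$. In case I they satisfy $cp^d\le p_A\le Cp$. If $\Gamma$ has independent standard normal entries, it belongs to the family with probability at least $0.99$.

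Run any algorithm for $q-1$ probes on this random matrix. Choose a unit vector $z\in\Rr^q$ orthogonal to all probe vectors. Conditionally on the random seed, the answers and $\Gamma-\xi zz^\top$, the variable $\xi=z^\top\Gamma z$ is standard normal; see \eqref{eq:posterior}. Under this conditioning the output $\hat p$ is fixed, whereas
\[
\partial_\xi F=\tau\langle z,\Phi(x')\rangle^2\ge0 .
\]
So $p_A$ increases with $\xi$. We bound its derivative on the interval of values of $\xi$ for which $\Gamma$ belongs to the family.

Let $U=[-1,1]^s\times[-r/(2d),r/(2d)]^{d-1-s}$. On $U$ we have $F>-r$ and $\max F-F\le r$. In case I, $p_A=2\int(F+r)_+dx'/\vol(X)\le1$. In case II, differentiating the boundary $|x_d|=g(x'):=(d^2-|x'|^2-F)^{1/2}$ gives
\[
\partial_\xi p_A=\frac1Z\int\frac{e^{-\beta(d^2-F)}}{g}\,\partial_\xi F\,dx'.
\]
Here $g\le2d$, $Zp_A\le Ce^{-\beta(d^2-\max F)}$ and $\beta r\le L/d^2\le L/4$. In both cases, for almost every $\xi$ in the interval,
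\[
\partial_\xi\log p_A\ge c\,\eps^{1/4}\tau\int_U\langle z,\Phi\rangle^2dx'\ge\eps^{1/4}e^{-C(k_a+Rk_b)}\ge\eps^{1/2}.
\]
The second inequality uses \eqref{eq:poly}, and the third holds for $c_0$ small enough.

Consequently, the values of $\xi$ in this interval for which $|\hat p/p_A-1|\le10\eps$ have total length at most $21\sqrt\eps$. Since $L\ge1/c_0$, we can choose $c_0$ so that this length is below $0.1$. The algorithm thus receives a member of the family and attains error $10\eps$ with probability less than $0.1$.

On the other hand, consider an algorithm with relative error $\eps$ and at most $q/10$ probes on average on every member. Stopped after $q-1$ probes, it would achieve this with probability at least $0.99-0.1-0.01$. This contradiction gives the lower bound $q/10\ge cR^s(1+L/R)^{d-1}$. Choosing the family with the larger of this bound and \eqref{eq:low1} completes the proof. \qed

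\section{Conclusion}

For analytic parametric problems, the worst-case number of high-fidelity solves needed by a rare event has order \eqref{eq:Lambda}. Concentration of the zero-variance density makes sampling hard, but it lowers the cost of high accuracy. Enriching the basis whenever the certificate fails exploits this concentration optimally, and removes the full high-fidelity last stage from the CE method.

The result has definite limits. It concerns fixed $d$ and exact arithmetic, and we have not quantified how the constants grow with $d$. The lower bound is a worst-case statement, so particular problems may be easier. Reduced evaluations are not counted, and inverse sampling uses about $1/(\eps^2p_A)$ of them. The purpose of CE is to lower that number. Theorem~\ref{thm:up} bounds the solves of a CE run, but makes no claim about the variance of the proposal it finds.

\appendix

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

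We use the following classical facts \cite{Loj,BM,Nar}.
\begin{itemize}
\item[(F1)] A semianalytic germ of dimension at most $s$ lies in a complex analytic germ of complex dimension at most $s$.
\item[(F2)] If a Weierstrass polynomial in the last variable vanishes on such a complex germ, the projection of the germ along that variable is an analytic germ of dimension at most $s$.
\item[(F3)] For an analytic germ of dimension at most $s$ in $\mathbb C^n$, there are linear coordinates $z$ and Weierstrass polynomials $P_l(z_1,\dots,z_s;z_l)$, $s<l\le n$, which vanish on it.
\item[(F4)] A continuous subanalytic function $g\ge0$ on $X$ with nonempty zero set satisfies $\dist(x,g^{-1}(0))\le Cg(x)^c$.
\item[(F5)] Every point in the closure of a semianalytic set is the origin of an analytic arc which lies in the set for small positive times.
\end{itemize}

We also need Weierstrass division for vector-valued functions. Let $f(\xi,\vartheta)$ be holomorphic near $0$. Let $W(\vartheta;\xi)$ be monic of degree $\nu$ in $\xi$, with holomorphic coefficients and $W(0;\xi)=\xi^\nu$. If $\vartheta$ is small and $W(\vartheta;z)=0$, Cauchy's formula on a fixed small circle gives
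\begin{equation}\label{eq:division}
f(z,\vartheta)=\frac1{2\pi i}\oint\frac{f(\xi,\vartheta)}{W(\vartheta;\xi)}\,\frac{W(\vartheta;\xi)-W(\vartheta;z)}{\xi-z}\,d\xi=\sum_{j<\nu}z^jf_j(\vartheta).
\end{equation}
The $f_j$ are holomorphic near $0$, since the second quotient is a polynomial in $z$ and $\xi$.

By compactness, it suffices to prove (a) and (b) near each point $x_0\in X$. Translate so that $x_0=0$ and $\phi(x_0)=0$.

\medskip\noindent\emph{The score as a coordinate.} The graph of $\phi$ is semianalytic and has empty interior. Some nonzero analytic germ $G(x,y)$ therefore vanishes on it. Write $G=y^k\tilde G$ with $\tilde G(\cdot,0)\not\equiv0$. Since $\{\phi\ne0\}$ is dense in $X$, the germ $\tilde G$ also vanishes on the graph. After a rotation of $x=(x',x_d)$, Weierstrass preparation gives a Weierstrass polynomial $W$, of some degree $\nu\ge1$, with
\[
W(x',\phi(x);x_d)=0\quad\text{for }x\in X\text{ near }0 .
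\]
By \eqref{eq:division}, $u(x)=\sum_{j<\nu}x_d^j\,\tilde a_j(x',\phi(x))$, with $\tilde a_j$ holomorphic near $0$.

\medskip\noindent\emph{Proof of (a).} If $x_0\notin\Sigma$, then $D$ is bounded below near $x_0$, and $w=x'$ works.

If $x_0\in\Sigma$, then $\phi=0$ on $\Sigma$. By (F1), the germ of $\Sigma$ lies in a complex germ of dimension at most $s$, which we intersect with $\{W(x',0;x_d)=0\}$. By (F2) and (F3), there are linear coordinates $z$ of $x'$ and Weierstrass polynomials $P_l$, $s<l<d$, vanishing on $\Sigma$ near $0$. Put
\[
w=(z_1,\dots,z_s,P_{s+1},\dots,P_{d-1}).
\]
Apply \eqref{eq:division} to the $\tilde a_j$ successively in each variable $z_l$, $l>s$, with the monic polynomial $P_l(z_1,\dots,z_s;\cdot)-w_l$. This gives the required representation, in which the $b_j$ are monomials in $x_d$ and the $z_l$. On a small enough neighborhood, all the stated bounds on $a_j$, $b_j$ and $w$ hold, and $|w_l|\le C\dist(x,\Sigma)\le CD^c$ for $l>s$ by (F4).

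\medskip\noindent\emph{Proof of (b).} If $x$ is near $0$, $t$ is small and $|\phi(x)-y|\le t$, then $|W(x',y;x_d)|\le Ct$. Hence $x_d$ lies within $(Ct)^{1/\nu}$ of one of the $\nu$ roots of $W(x',y;\cdot)$. Fubini's theorem gives (b) for small $t$. Other values of $t$ are covered by increasing $K$.

\medskip\noindent\emph{Proof of (c).} Return to the original coordinates. We have $I^\star>0$ because $A$ is closed and $0\notin A$. The first inequality follows from (F4) with $g=(\gamma-\phi)_+$, since $|x|^2$ is Lipschitz on $X$.

For the second, apply (F5) to the part of the graph where $\phi>\gamma$. We obtain an analytic arc $x(t)$ starting in $\Sigma$, with $\phi(x(t))\ge\gamma+ct^k$ for some $k\ge1$ and all small $t>0$. The points of $X$ within $c't^k$ of $x(t)$ belong to $A$ and satisfy $|x|^2\le I^\star+Ct$. Their volume is at least $ct^{kd}$. Rescaling $t$ and increasing $K$ finishes the proof. \qed

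\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

\subsection{A Change of Measure}

Gaussian conditioning and truncated likelihood ratios are familiar tools in matrix-vector lower bounds; see \cite{SER}.

Under a reference law $\Q$, let $\Gamma_1,\Gamma_2$ be independent $q\times q$ standard Gaussian matrices, and let $\zeta$ be an independent random location. The algorithm probes these matrices at vectors $v_1,v_2,\dots$. Let $\mathcal F_k$ be generated by its seed and its first $k$ answers, so that $v_k$ is $\mathcal F_{k-1}$-measurable. Let $\Pi_k$ be the orthogonal projector onto $\{v_1,\dots,v_k\}^\perp$.

A probe reveals one row and one column of the part of each matrix not yet seen, in an orthonormal basis determined by the past. By rotation invariance and induction, conditionally on $\mathcal F_k$,
\begin{equation}\label{eq:posterior}
\Gamma_i\ \overset{\rm law}{=}\ (\text{a known matrix})+\Pi_k\Gamma_i'\Pi_k,
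\end{equation}
with $\Gamma_1',\Gamma_2'$ independent standard Gaussian matrices.

Let $\varphi=\varphi(\zeta)\in\Rr^q$ satisfy $1\le|\varphi|\le2$, and let $a_1$ and $a_2(\zeta)$ lie in $[0,1]$. Define $\Pp_b$ by keeping the law of $\zeta$ and, given $\zeta$, conditioning the matrices on
\[
\varphi^\top\Gamma_1\varphi=-ba_1,\qquad\varphi^\top\Gamma_2\varphi=a_2(\zeta).
\]
This fixes one orthonormal coordinate of each matrix at a value of modulus at most $1$. So $\|\Gamma_i\|_{\rm F}^2$ has mean at most $q^2$, and both norms are at most $20q$ with probability at least $0.995$.

Put $\delta_k=|\Pi_k\varphi|$. By \eqref{eq:posterior}, under $\Q$ and given $(\mathcal F_k,\zeta)$, the two quadratic forms are independent normal variables with standard deviation $\delta_k^2$. On $\{\delta_k>0\}$, the restriction of $\Pp_b$ to $(\mathcal F_k,\zeta)$ therefore has a density $\ell_{b,k}$ with respect to $\Q$. It is the ratio of the conditional to the initial density of the two forms, at the prescribed values. This is valid at all prescribed values: apply Bayes' formula for jointly Gaussian vectors to one answer at a time, and multiply.

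The initial densities are bounded below on $[-1,1]$ and have bounded derivatives. Each conditional density is at most $\delta_k^{-2}$, and its derivative is at most $\delta_k^{-4}$ in modulus. Hence
\begin{equation}\label{eq:lr}
\ell_{b,k}\le C\delta_k^{-4},\qquad|\ell_{0,k}-\ell_{1,k}|\le Ca_1\delta_k^{-6}.
\end{equation}
For every $t>0$, the total variation distance on $\mathcal F_n$ is thus at most
\begin{equation}\label{eq:tv}
\max_b\Pp_b(\delta_n<t)+Ca_1t^{-6}.
\end{equation}

\subsection{The Case $s\ge1$: a Peak Hidden on a Ridge}

Let $y_1,\dots,y_q$ be the $q=(2k+1)^s$ points of $k^{-1}\mathbb Z^s\cap[-1,1]^s$. Restrict $\Phi$ to the $q$ monomials in $x^a$ of degree at most $2k$ in each variable, and let $Y$ be the matrix with columns $\Phi(y_j)$. The coefficients of each univariate Lagrange polynomial for these nodes have absolute sum at most $(2k)^{2k}/(k!)^2\le(2e)^{2k}$. Hence $\|Y^{-1}\|\le e^{Ck}$. Set
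\[
\tau=\frac{\rho e^{-4k}}{20q\|Y^{-1}\|^2},\qquad G_1=\tau Y^{-\top}\Gamma_1Y^{-1},\qquad G_2=0,
\]
\[
F=-|\psi_1(x^a)|-e^{-4k}\sum_{j\le s}|\sin\pi kx_j|-\|x^b\|_1 .
\]
A probe of $G_1$ is simulated by a probe of $\Gamma_1$, and $\psi_1(y_j)=\tau(\Gamma_1)_{jj}$. Choose $k=\lfloor c\log(1/\Delta)\rfloor$, with $c$ so small that $\tau\ge\sqrt\Delta$. Let $\zeta$ be uniform on $\{1,\dots,q\}$, let $\varphi(\zeta)$ be the corresponding coordinate vector, and take $a_1=\Delta/\tau\le\sqrt\Delta$ and $a_2=0$.

Suppose that $\|\Gamma_1\|_{\rm F}\le20q$. Then the problem is admissible and $\psi_1$ is $e^{-4k}$-Lipschitz. The sum of sines is at least the distance from $x^a$ to the nearest node, so $\max F=-\tau\min_j|(\Gamma_1)_{jj}|$. With probability at least $1-q\sqrt\Delta$, every diagonal entry of index $j\ne\zeta$ exceeds $a_1$ in modulus. This gives $\max F=-b\Delta$, and proves the first assertion for small $\Delta$.

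For the second, note that $\sum_{\zeta}(1-|\Pi_n\varphi(\zeta)|^2)\le n$. Since $\zeta$ is independent of the probes under $\Q$, we get $\Q(\delta_n<1/2)\le4n/(3q)$. The event $\{\delta_j<1/2\le\delta_{j-1}\}$ is determined by $(\mathcal F_{j-1},\zeta)$, and $\ell_{b,j-1}\le C$ on it. Summing over these disjoint events gives $\Pp_b(\delta_n<1/2)\le Cn/q$. By \eqref{eq:tv}, the total variation distance is at most $Cn/q+C\sqrt\Delta$. This is below $0.1$ for $n\le cq$ and small $\Delta$, and $q$ is of order $\log^s(1/\Delta)$.

\subsection{The Case $s=0$: a Peak at a Hidden Fixed Point}

Take $n=\lfloor\frac14\log\log(1/\Delta)\rfloor$, $q=n+1$ and $\tau=\rho/(20q)$. Let $G_i=\tau\Gamma_i$ be supported on the monomials $1,x_1,\dots,x_1^n$, and set
\[
F=\psi_1(x_1)-|x_1-\psi_2(x_1)|-\sum_{1<j<d}|x_j| .
\]
Let $\zeta$ be uniform on $[0,\tau]$, and take
\[
\varphi(\zeta)=(1,\rho\zeta,\dots,(\rho\zeta)^n),\qquad a_1=\Delta/\tau,\qquad a_2(\zeta)=\zeta/\tau .
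\]
Under $\Pp_b$ we have $\psi_2(\zeta)=\zeta$ and $\psi_1(\zeta)=-b\Delta$. When $\|\Gamma_i\|_{\rm F}\le20q$, the $\psi_i$ are $\frac1{20}$-Lipschitz. Then $F$ attains its maximum $-b\Delta$ at $(\zeta,0,\dots,0)$ and satisfies \eqref{eq:growth}. This proves the first assertion.

By Lemma~\ref{lem:wronski} below, there are $\mathcal F_{k-1}$-measurable sets $\mathcal Z_k\subset\mathbb C$, with at most $n^4$ points, such that
\[
\delta_k\ge e^{-C_1n^2}\prod_{j\le k}\varrho_j,\qquad\varrho_j=\min(1,\dist(\zeta,\mathcal Z_j)).
\]
Put $t_k=\exp(-8C_1n^210^k)$, and let $\mathcal E_k$ be the event that $\varrho_j\ge t_j$ for all $j\le k$. On $\mathcal E_{k-1}$,
\[
\delta_{k-1}\ge e^{-C_1n^2}t_k^{1/9}\ge t_k^{1/8}.
\]
The event $\mathcal E_{k-1}\setminus\mathcal E_k$ is determined by $(\mathcal F_{k-1},\zeta)$. Its $\Q$-probability is at most $2n^4t_k/\tau$, because $\zeta$ is independent of $\mathcal Z_k$ under $\Q$. By \eqref{eq:lr}, its $\Pp_b$-probability is at most $Cn^5t_k^{1/2}$.

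Summing over $k\le n$ and using \eqref{eq:tv} with $t=t_{n+1}^{1/8}$, we bound the total variation distance by
\[
Cn^6t_1^{1/2}+Cn\Delta/t_{n+1}.
\]
Both terms tend to zero with $\Delta$, the second because $10^n\le(\log(1/\Delta))^{0.6}$. \qed

\section{Distance from the Moment Curve to a Subspace}\label{app:wronski}

If the probes were the vectors $\varphi(y_j)$, the polynomial $\prod_j(\zeta-y_j)$ would give a lower bound for $\delta_k$. The next lemma shows that arbitrary probes obey a product bound of the same kind. This is why adjoint solves and arbitrary right-hand sides cannot remove the term $\log R$.

\begin{lemma}\label{lem:wronski}
Let $v_1,\dots,v_n\in\Rr^{n+1}$ and $\varphi(\zeta)=((\rho\zeta)^j)_{0\le j\le n}$. There are sets $\mathcal Z_1\subseteq\dots\subseteq\mathcal Z_n\subset\mathbb C$ of at most $n^4$ points, with $\mathcal Z_k$ depending only on $v_1,\dots,v_k$, such that for all $\zeta\in[0,1]$ and $m\le n$,
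\[
\dist\big(\varphi(\zeta),\operatorname{span}(v_1,\dots,v_m)\big)\ge e^{-C_1n^2}\prod_{k\le m}\varrho_k,\qquad\varrho_k=\min(1,\dist(\zeta,\mathcal Z_k)).
\]
\end{lemma}

\begin{proof}
The case $m=0$ is clear. Fix $m\ge1$. To $v=(v^{(0)},\dots,v^{(n)})$ associate the polynomial
\[
Jv(z)=\sum_{j\le m}\binom mj(-1/\rho)^jv^{(j)}z^{m-j}.
\]
Then $J\varphi(\zeta)=(z-\zeta)^m$, and $|Jv(z)|\le(2+1/\rho)^m|v|$ for $|z|\le2$.

For $k\le m$, let $P_k=Jv_k$, unless this polynomial lies in the span of $P_1,\dots,P_{k-1}$. In that case let $P_k$ be the first monomial outside the span. The Wronskian $W_k$ of $P_1,\dots,P_k$ is a nonzero polynomial of degree at most $n^2$. Put $W_0=1$. Define $\mathcal Z_k$ as the set of roots of all $W_j$ with $j\le\min(k,m)$, taken over all $m\le n$. These sets have the stated size and dependence.

We may assume that $\varrho_m>0$. The classical Frobenius factorization states that the monic differential operator of order $k$ annihilating $P_1,\dots,P_k$ is
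\[
\mathcal L_k=(\partial_z-g_k)\mathcal L_{k-1},\qquad g_k=\frac{W_k'}{W_k}-\frac{W_{k-1}'}{W_{k-1}},\qquad\mathcal L_0=\mathrm{Id}.
\]
Indeed, $\mathcal L_{k-1}P_k=W_k/W_{k-1}$, whose logarithmic derivative is $g_k$.

Let $B_k$ be the closed disc of center $\zeta$ and radius $2^{-k}\varrho_k$, with $\varrho_0=1$. On $B_k$ we have $|g_k|\le4n^2/\varrho_k$. Since the $\varrho_k$ are nonincreasing, $B_k$ is at distance at least $2^{-k}\varrho_k$ from the complement of $B_{k-1}$. Cauchy's estimate gives, for every polynomial $P$,
\[
\sup_{B_k}|\mathcal L_kP|\le\frac{2^n+4n^2}{\varrho_k}\,\sup_{B_{k-1}}|\mathcal L_{k-1}P| .
\]
The linear functional $v\mapsto(\mathcal L_mJv)(\zeta)$ therefore has norm at most $e^{C_1n^2}/\prod_{k\le m}\varrho_k$. It vanishes on $v_1,\dots,v_m$. Its value at $\varphi(\zeta)$ is $m!$, because $\mathcal L_m$ is monic of order $m$ with coefficients regular at $\zeta$. The bound follows.
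\end{proof}

\begin{remark}\label{rem:width}\rm
The moment map also shows that \eqref{eq:offline} cannot be improved by uniform approximation. Let $u(x)=((\rho x)^\iota)_{\iota\in\mathbb N^d}$ on $[-1,1]^d$. Any space $V$ of dimension less than $k^d$ is orthogonal to a unit vector $z$ supported on $\{0,\dots,k-1\}^d$. By \eqref{eq:poly},
\[
\sup_x\dist(u(x),V)\ge\sup_x|\langle z,u(x)\rangle|\ge e^{-Ck}.
\]
\end{remark}

\end{document}
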